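# A Short Proof of the Cooperative $\mathcal H_\infty$-Estimation Theorem for Large-Scale Interconnected Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Wu, Ugrinovskii and Allgöwer on networks of estimators, each of which reconstructs part of the state of a linear time-invariant plant. Communication is perfect, and each estimator receives estimates of the outside coordinates that drive its own. The theorem states that any solution of certain coupled linear matrix inequalities (LMIs) yields exponential convergence and an $\mathcal H_\infty$ bound. We obtain both conclusions from one identity for the sum of the quadratic forms of the LMIs. The proof is self-contained and allows the LMIs to be non-strict.

## I. Introduction

The Kalman filter [1] processes all measurements of a plant in one place. For large plants this task is shared, either among estimators of overlapping subsystems [2] or among estimators of the full state that exchange their results [3]. For the second architecture, Ugrinovskii [4] and Ugrinovskii and Langbort [5] obtained $\mathcal H_\infty$ guarantees from vector dissipativity.

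Wu, Ugrinovskii and Allgöwer combined the two architectures, first for dynamically decoupled agents [6] and then for general interconnected linear systems [7]. Their estimators carry only selected coordinates, which need not be detectable from local measurements. Theorem 1 of [7] assumes perfect communication and access to estimates of the coupling coordinates. It states that a solution of a family of coupled LMIs provides convergent estimators with guaranteed $\mathcal H_\infty$ performance.

The only earlier proof known to us is the one in [7], which follows that of [6]. It expands the derivative of each local Lyapunov function and regroups it twice, with separate sums for physical coupling and for consensus. It then forms a dissipation inequality for every node and adds these inequalities.

The contribution of this paper is a shorter derivation, based on two observations.

1. Coupling and consensus need no separate treatment. In both cases an estimator reads one scalar from another, and the LMIs weight that scalar by the same rule.
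2. Once these inputs are merged, the LMI matrix is the error equation plus its transpose plus a block-diagonal matrix. Its quadratic form therefore already contains the Lyapunov derivative, which need not be expanded or regrouped.

The resulting proof consists of the error equation and one identity. It also supplies two steps that [7] states without argument: how the LMIs are applied, and why the out-degrees dominate the exchanged errors.

The simplification lies in the derivation; the underlying principle is not new. The Lyapunov function is that of [7], and evaluating an LMI along trajectories is standard [8]. Adding storage functions so that internal supplies cancel is due to Willems [9]; see [10]–[12] for developments. To apply those composition theorems here, one would first have to verify local dissipativity and an interconnection condition. The proof below invokes none of them, and no result of [7].

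Section II fixes the setting. Section III states and proves the theorem and notes a relaxation with the same proof. Section IV gives an example that can be checked by hand, and Section V concludes.

## II. Preliminaries

Inequalities between symmetric matrices refer to definiteness. We write $\operatorname{col}$ for a stacked vector and $\operatorname{diag}$ for a (block-)diagonal matrix. Trajectories are locally absolutely continuous, and relations involving derivatives hold almost everywhere.

### A. Communication graph

The estimators $1,\dots,N$ are the vertices of a directed graph. The set $\mathcal N_k$ consists of the estimators that transmit to $k$. Transmission is free of noise and delay.

### B. System model

The plant is

$$
\dot x=Ax+Bv,\qquad \operatorname{col}(y_1,\dots,y_N)=Cx+\operatorname{col}(\eta_1,\dots,\eta_N),
\tag{1}
$$

with disturbances $v,\eta_k\in\mathcal L_2[0,\infty)$. Estimator $k$ has access to $y_k$. The scalar coordinates of $x$ are denoted $x_\lambda$, where $\lambda$ ranges over a finite set $\mathcal Y$.

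### C. Partial states

Estimator $k$ reconstructs $x^{(k)}=(x_\lambda)_{\lambda\in I^{(k)}}$, where $I^{(k)}\subseteq\mathcal Y$ contains every coordinate on which $y_k$ depends. These sets may overlap. We index the coordinates of estimator $k$ by $I^{(k)}$ itself and write $e_\lambda$ for the unit vectors. This replaces the enumerations $\xi_k$ of [7].

Let $I_c^{(k)}$ be the set of all $\lambda\notin I^{(k)}$ for which the column $[\tilde A^{(k)}]_\lambda=(A_{\mu\lambda})_{\mu\in I^{(k)}}$ is nonzero. With the corresponding submatrices of $A$, $B$ and $C$, equation (1) gives

$$
\begin{aligned}
\dot x^{(k)}&=A^{(k)}x^{(k)}+\sum_{\lambda\in I_c^{(k)}}[\tilde A^{(k)}]_\lambda\, x_\lambda+B^{(k)}v,\\
y_k&=C^{(k)}x^{(k)}+\eta_k .
\end{aligned}
\tag{2}
$$

## III. Cooperative Estimation Problem and the Design Theorem

Let $\hat x^{(k)}$ be the estimate of $x^{(k)}$, and let $\epsilon^{(k)}=x^{(k)}-\hat x^{(k)}$ be its error. Fix weights $W^{(k)}\ge0$ and levels $\gamma,\omega>0$.

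**Problem 1.** Find estimators with both of the following properties.

(i) If $v=0$ and all $\eta_k=0$, then every $\epsilon^{(k)}$ tends to zero exponentially.

(ii) For all initial states and disturbances,

$$
\sum_{k=1}^N\int_0^\infty\epsilon^{(k)\top}W^{(k)}\epsilon^{(k)}\,dt
\le\sum_{k=1}^N\int_0^\infty\big(\omega^2\|v\|^2+\gamma^2\|\eta_k\|^2\big)\,dt+I_0 .
\tag{3}
$$

Here $I_0=\sum_k x^{(k)}(0)^\top P^{(k)}x^{(k)}(0)$, and the matrices $P^{(k)}>0$ come from the design.

### A. Communication requirements

The outside coordinates in (2) must be supplied by other estimators.

**Assumption 1.** Each $\lambda\in\bigcup_k I_c^{(k)}$ is assigned to an estimator $\zeta(\lambda)$ with $\lambda\in I^{(\zeta(\lambda))}$. Moreover, $\zeta(\lambda)\in\mathcal N_k$ whenever $\lambda\in I_c^{(k)}$.

This is Assumption 2 of [7]. Observability of $(A,C)$, which is also assumed there, will not be needed.

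### B. Definition of the estimators

The estimators of [7] start from $\hat x^{(k)}(0)=0$ and obey

$$
\begin{aligned}
\dot{\hat x}^{(k)}={}&A^{(k)}\hat x^{(k)}+L^{(k)}\big(y_k-C^{(k)}\hat x^{(k)}\big)
+\sum_{\lambda\in I_c^{(k)}}[\tilde A^{(k)}]_\lambda\,\hat x_\lambda^{(\zeta(\lambda))}\\
&+K^{(k)}\sum_{j\in\mathcal N_k}\ \sum_{\lambda\in I^{(k)}\cap I^{(j)}}e_\lambda\big(\hat x^{(j)}_\lambda-\hat x^{(k)}_\lambda\big).
\end{aligned}
\tag{4}
$$

Thus estimator $k$ reads the scalar $\hat x^{(j)}_\lambda$ for each pair $(j,\lambda)$ in

$$
\mathcal R_k=\big\{(\zeta(\lambda),\lambda):\lambda\in I_c^{(k)}\big\}\ \cup\ \big\{(j,\lambda):j\in\mathcal N_k,\ \lambda\in I^{(k)}\cap I^{(j)}\big\}.
$$

The union is disjoint, since $\lambda\notin I^{(k)}$ in the first set and $\lambda\in I^{(k)}$ in the second.

The *extended graph* of [7, Algorithm 1] has the vertices $(j,\lambda)$ with $\lambda\in I^{(j)}$. For every $k$ and every $(j,\lambda)\in\mathcal R_k$, it has an edge from $(j,\lambda)$

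- to $(k,\lambda)$, if $\lambda\in I^{(k)}$;
- to each vertex $(k,\mu)$ with $A_{\mu\lambda}\ne0$, if $\lambda\in I_c^{(k)}$.

In the second case such a $\mu$ exists by the definition of $I_c^{(k)}$. Everything below also holds if only one of these edges is kept. Let $q(j,\lambda)$ denote the out-degree of $(j,\lambda)$.

### C. Filter gains design

Fix $\alpha>0$ and $\pi_1,\dots,\pi_N>0$. The unknowns are symmetric matrices $P^{(k)}>0$ and matrices $G^{(k)}$, $F^{(k)}$ of the same sizes as $L^{(k)}$, $K^{(k)}$. Put $d(j,\lambda)=\pi_jP^{(j)}_{\lambda\lambda}>0$ and

$$
\begin{aligned}
N^{(k)}&=\sum_{j\in\mathcal N_k}\ \sum_{\lambda\in I^{(k)}\cap I^{(j)}}e_\lambda e_\lambda^\top,\\
X^{(k)}&=P^{(k)}A^{(k)}-G^{(k)}C^{(k)}-F^{(k)}N^{(k)},\\
\Pi_k&=\operatorname{diag}\big(q(k,\lambda)\,d(k,\lambda)\big)_{\lambda\in I^{(k)}},\\
Q^{(k)}&=X^{(k)}+X^{(k)\top}+\alpha P^{(k)}+\Pi_k,\\
D^{(k)}&=\operatorname{diag}\big(d(j,\lambda)\big)_{(j,\lambda)\in\mathcal R_k}.
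\end{aligned}
$$

Let $H^{(k)}$ have one column for each $(j,\lambda)\in\mathcal R_k$. This column is $P^{(k)}[\tilde A^{(k)}]_\lambda$ if $\lambda\in I_c^{(k)}$, and $F^{(k)}e_\lambda$ otherwise.

These are the matrices of [7]. In the notation used there, with $\mathcal N_k=\{j_1,\dots,j_\tau\}$,

$$
H^{(k)}=\big[\,S^{(k)}\ \ T^{(k)}_{j_1}\ \cdots\ T^{(k)}_{j_\tau}\,\big],\qquad
D^{(k)}=\operatorname{diag}\big(R^{(k)},U^{(k)}_{j_1},\dots,U^{(k)}_{j_\tau}\big).
$$

**Theorem 1** ([7, Theorem 1], with non-strict LMIs; for the sign of $D^{(k)}$ see Remark 1). *Let Assumption 1 hold. Suppose that $P^{(k)}>0$, $G^{(k)}$ and $F^{(k)}$ satisfy*

$$
M_k:=\begin{bmatrix}
Q^{(k)}+W^{(k)}&-G^{(k)}&P^{(k)}B^{(k)}&H^{(k)}\\
-G^{(k)\top}&-\gamma^2I&0&0\\
(P^{(k)}B^{(k)})^\top&0&-\omega^2I&0\\
H^{(k)\top}&0&0&-D^{(k)}
\end{bmatrix}\le0
\tag{5}
$$

*for $k=1,\dots,N$. Then the estimators (4) with the gains*

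$$
L^{(k)}=(P^{(k)})^{-1}G^{(k)},\qquad K^{(k)}=(P^{(k)})^{-1}F^{(k)}
$$

*solve Problem 1.*

*Proof.* Let $u_k=(\epsilon^{(j)}_\lambda)_{(j,\lambda)\in\mathcal R_k}$ collect the errors of the values that estimator $k$ reads, and let $z_k=\operatorname{col}(\epsilon^{(k)},\eta_k,v,u_k)$. Subtract (4) from (2), use $\hat x^{(j)}_\lambda-\hat x^{(k)}_\lambda=\epsilon^{(k)}_\lambda-\epsilon^{(j)}_\lambda$, and multiply by $P^{(k)}$:

$$
P^{(k)}\dot\epsilon^{(k)}=\begin{bmatrix}X^{(k)}&-G^{(k)}&P^{(k)}B^{(k)}&H^{(k)}\end{bmatrix}z_k .
\tag{6}
$$

The matrix $M_k$ is the sum of this block row (padded below with zeros), its transpose, and $\operatorname{diag}(\alpha P^{(k)}+W^{(k)}+\Pi_k,\,-\gamma^2I,\,-\omega^2I,\,-D^{(k)})$. By (6), the first two summands contribute $2\epsilon^{(k)\top}P^{(k)}\dot\epsilon^{(k)}$ to $z_k^\top M_kz_k$. Hence, with $V=\sum_k\epsilon^{(k)\top}P^{(k)}\epsilon^{(k)}$,

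$$
0\ \ge\ \sum_kz_k^\top M_kz_k
=\dot V+\alpha V+\sum_k\Big(\epsilon^{(k)\top}W^{(k)}\epsilon^{(k)}-\gamma^2\|\eta_k\|^2-\omega^2\|v\|^2\Big)+\Delta,
\tag{7}
$$

where $\Delta=\sum_k\big(\epsilon^{(k)\top}\Pi_k\epsilon^{(k)}-u_k^\top D^{(k)}u_k\big)$.

In $\Delta$, the nonnegative term $d(j,\lambda)(\epsilon^{(j)}_\lambda)^2$ is added once for each edge leaving $(j,\lambda)$. It is subtracted once for each $k$ with $(j,\lambda)\in\mathcal R_k$. Every such $k$ has an edge of its own, from $(j,\lambda)$ to some $(k,\mu)$. Therefore $\Delta\ge0$.

Without disturbances, (7) gives $\dot V\le-\alpha V$, so $V(t)\le e^{-\alpha t}V(0)$. Since all $P^{(k)}>0$, this proves (i). For (ii), integrate (7) over $[0,T]$ and discard the nonnegative terms $V(T)$ and $\int_0^T(\alpha V+\Delta)\,dt$. As $V(0)=I_0$, letting $T\to\infty$ gives (3). $\blacksquare$

**Remark 1.** The arXiv version of [7] prints the LMI with $+R^{(k)}$ and $+U_j^{(k)}$ on the diagonal, that is, with $+D^{(k)}$. This is a misprint. The printed matrix has a positive diagonal entry whenever $\mathcal R_k\neq\emptyset$, and the proof in [7] uses the sign in (5). Theorem 1 covers the intended condition $M_k<0$. It also covers the printed one, because $M_k+\operatorname{diag}(0,0,0,2D^{(k)})<0$ implies (5).

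The proof uses the form of $\Pi_k$ and $D^{(k)}$ only to obtain $\Delta\ge0$. One can therefore remove the extended graph and the parameters $\pi_k$ from the design by giving each transmitted scalar its own weight. Multipliers on individual links are a known device; see [13] and [14].

**Corollary 1.** *Choose numbers $w_k(j,\lambda)\ge0$ for all $k$ and all $(j,\lambda)\in\mathcal R_k$. Theorem 1 remains true if (5) is formed with*

$$
D^{(k)}=\operatorname{diag}\big(w_k(j,\lambda)\big)_{(j,\lambda)\in\mathcal R_k},\qquad
\Pi_j=\operatorname{diag}\Big(\sum_{k:\,(j,\lambda)\in\mathcal R_k}w_k(j,\lambda)\Big)_{\lambda\in I^{(j)}} .
$$

*Proof.* Each term $w_k(j,\lambda)(\epsilon^{(j)}_\lambda)^2$ now occurs in $\Delta$ once with each sign, so $\Delta=0$. The rest of the proof is unchanged. $\blacksquare$

**Remark 2.** For fixed $\alpha$, the conditions of Corollary 1 are jointly affine in $P^{(k)}$, $G^{(k)}$, $F^{(k)}$, the weights, $\gamma^2$ and $\omega^2$. Every solution of the LMIs of Theorem 1 satisfies them with $w_k(j,\lambda)=d(j,\lambda)$, since this choice preserves $D^{(k)}$ and does not increase $\Pi_j$.

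## IV. Example

The following plant shows that (5) can be feasible in the presence of coupling, and that Corollary 1 is a strict relaxation. For $0<c<1$, let

$$
\begin{aligned}
\dot x_1&=-x_1+cx_2,&\dot x_2&=-x_2+cx_1,&\dot x_3&=x_1+v,\\
y_1&=\eta_1,&y_2&=\eta_2,&y_3&=x_3+\eta_3 .
\end{aligned}
$$

This plant is observable. Take $I^{(k)}=\{k\}$ and the links $2\to1$, $1\to2$ and $1\to3$. The vertices $(1,1)$, $(2,2)$, $(3,3)$ then have out-degrees $2$, $1$, $0$.

Choose $P^{(k)}=1$, $F^{(k)}=0$, $G^{(1)}=G^{(2)}=0$, $G^{(3)}=\gamma^2=12$, $\omega=1$ and $\alpha=W^{(k)}=0.05$. For $D^{(k)}>0$, taking Schur complements reduces (5) to

$$
\Pi_k+\frac{c^2}{D^{(k)}}\le1.9\quad(k=1,2),\qquad \frac1{D^{(3)}}\le10.9 .
\tag{8}
$$

For $c=1/2$ and all $\pi_k=1/2$, these inequalities hold strictly, so Theorem 1 applies.

For $c=0.9$, the LMIs of Theorem 1 are infeasible for every choice of variables and parameters. Indeed, evaluating $M_1\le0$ and $M_2\le0$ on the vector $\operatorname{col}(c,0,0,1)$ gives

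$$
2c^2d(1,1)\le d(2,2),\qquad c^2d(2,2)\le d(1,1).
$$

These imply $2c^4\le1$, whereas $2\cdot0.9^4>1.3$.

Corollary 1 still applies. Give the weight $0.9$ to the two links between estimators 1 and 2, and the weight $0.1$ to the link $1\to3$. Then $\Pi_1=1$, $\Pi_2=D^{(1)}=D^{(2)}=0.9$ and $D^{(3)}=0.1$, so (8) holds.

## V. Conclusion

The cooperative $\mathcal H_\infty$-estimation theorem of [7] follows by evaluating its LMIs on the errors and disturbances and adding the results. In the resulting identity (7), the network appears only through the term $\Delta$. The out-degree weights of [7] make this term nonnegative, and weights on individual links make it vanish. The LMIs remain sufficient conditions, and a characterization of their feasibility is not addressed here.

## References

[1] R. E. Kalman. A new approach to linear filtering and prediction problems. *Trans. ASME, J. Basic Engineering*, 82:35–45, 1960.

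[2] S. S. Stanković, M. S. Stanković, and D. M. Stipanović. Consensus based overlapping decentralized estimator. *IEEE Trans. Automatic Control*, 54(2):410–415, 2009.

[3] R. Olfati-Saber. Distributed Kalman filter with embedded consensus filters. In *Proc. 44th IEEE Conf. Decision and Control*, pages 8179–8184, 2005.

[4] V. Ugrinovskii. Distributed robust filtering with $H_\infty$ consensus of estimates. *Automatica*, 47(1):1–13, 2011.

[5] V. Ugrinovskii and C. Langbort. Distributed $H_\infty$ consensus-based estimation of uncertain systems via dissipativity theory. *IET Control Theory & Applications*, 5(12):1458–1469, 2011.

[6] J. Wu, V. Ugrinovskii, and F. Allgöwer. Cooperative estimation for synchronization of heterogeneous multi-agent systems using relative information. arXiv:1512.02075, extended version of a 2014 paper.

[7] J. Wu, V. Ugrinovskii, and F. Allgöwer. Cooperative $\mathcal H_\infty$-estimation for large-scale interconnected linear systems. arXiv:1507.00403, 2015.

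[8] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan. *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[9] J. C. Willems. Dissipative dynamical systems, Part I: General theory. *Arch. Rational Mech. Anal.*, 45:321–351, 1972.

[10] P. J. Moylan and D. J. Hill. Stability criteria for large-scale systems. *IEEE Trans. Automatic Control*, 23(2):143–149, 1978.

[11] C. Meissen, L. Lessard, M. Arcak, and A. Packard. Compositional performance certification of interconnected systems using ADMM. arXiv:1410.2006, 2014.

[12] A. Jokić and I. Nakić. On structured Lyapunov functions and dissipativity in interconnected LTI systems. arXiv:1905.05854, 2019.

[13] C. Langbort, R. S. Chandra, and R. D'Andrea. Distributed control design for systems interconnected over an arbitrary graph. *IEEE Trans. Automatic Control*, 49(9):1502–1519, 2004.

[14] A. Sootla, Y. Zheng, and A. Papachristodoulou. On the existence of block-diagonal solutions to Lyapunov and $\mathcal H_\infty$ Riccati inequalities. arXiv:1910.02469, 2019.
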